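\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\favg}{f_{avg}}
\newcommand{\A}{\mathcal{A}}

\title{Lower Bounds for Partial-Adaptive Submodular Maximization\\ with Few States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partial-adaptive policy selects items in batches and observes their states only between batches. Tang and Yuan show that, under some assumptions, $O(\log n\log k)$ batches suffice to select $k$ out of $n$ items with a constant fraction of the optimal fully adaptive utility. The known logarithmic lower bound uses items with exponentially many states, whereas a test or a label usually has few. In this paper, we ask how far the upper bound can be improved when there are few states. We show that with $(1+o(1))\log_2\log_2 n$ states, the best approximation ratio of $r$-batch policies is $n^{-1/(r+1)}$ up to polylogarithmic factors, for every $r$. This is the same ratio as with an unlimited number of states. In particular, a constant ratio requires $\Omega(\log n/\log\log n)$ batches. With only two states, it still requires $\Omega((\log n/\log\log n)^{1/3})$ batches. Our lower bounds hold for adaptive monotone utilities, a known prior, and unlimited computation.
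\end{abstract}

\section{Introduction}
In experimental design and active learning, waiting for an outcome often takes much longer than choosing the next test. It is therefore natural to run tests in batches, and to ask how many batches are needed to compete with a policy that waits for every outcome. \citet{TY} study this question for adaptive submodular utilities. For adaptive monotone and weak policywise submodular utilities, they obtain a constant ratio with $O(\log n\log(B/c_{\min}))$ batches, where $B$ is the budget and $c_{\min}$ is the smallest cost. Under a cardinality constraint $k$, this is $O(\log n\log k)$.

Their bound does not depend on the set $O$ of possible states, and one may hope for a much better bound when $O$ is small. The $\Omega(\log n)$ lower bound of \citet{EKM} leaves this possibility open, because there a single observation reveals a large subset of the items. Nor can one simply split a large state into bits. Adaptive submodularity must hold after \emph{every} partial observation, and seeing some of the bits can raise the marginal utility of other items. Our contributions are as follows.

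\begin{itemize}
\item We show that the number of batches can be exponential in the number of states. For every fixed $q\ge2$, there are $q$-state instances on which policies with fewer than $\binom{q}{\lfloor q/2\rfloor}$ batches have ratio $n^{-\Omega(1)}$ (Corollary \ref{cor:fixed}).
\item We determine the performance/adaptivity tradeoff, up to polylogarithmic factors, as soon as there are $(1+o(1))\log_2\log_2 n$ states. The best ratio with $r$ batches is $n^{-1/(r+1)}$ (Theorem \ref{thm:tradeoff}). A constant ratio requires $\Omega(\log n/\log\log n)$ batches, even under weak policywise submodularity and with $k$ polylogarithmic (Corollary \ref{cor:const}). In this regime, the bound of Tang and Yuan is optimal up to a factor $O((\log\log n)^2)$.
\item We show that two states already force $\Omega((\log n/\log\log n)^{1/3})$ batches (Theorem \ref{thm:binary}). We do not know whether this exponent is optimal.
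\end{itemize}
All our instances are monotone and have unit costs. Hence the lower bounds also apply to non-monotone utilities and to knapsack constraints.

\section{Related Work}
\citet{GK} introduce adaptive submodularity and prove that the fully adaptive greedy policy has ratio $1-1/e$ in the monotone case. For independent states and a monotone submodular objective, one batch gives the same ratio \citep{AN}. \citet{CK} study batches of a fixed size. \citet{EKM} and \citet{TY} choose the batch sizes adaptively and compete with the fully adaptive optimum.

The closest result to ours is Theorem 12 of \citet{EKM}. It partitions the items at random into bags of geometrically increasing sizes, and the state of an item is its whole bag. For a constant ratio, our bound is smaller than theirs by a factor of order $\log\log n$, but it uses $O(\log\log n)$ states instead of $2^{\Omega(n)}$. \citet{AAK} and \citet{GGN} prove round lower bounds for stochastic submodular \emph{cover}. Like \citet{GGN}, we use a recursive hidden choice that must be uncovered level by level. Their correlated instances are not required to be adaptive submodular, and meeting this requirement is our main task.

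We use several known ideas. Section \ref{sec:few} combines multiplicative weights \citep{LW} with the version space utility of generalized binary search \citep{GK}. The policy in Theorem \ref{thm:tradeoff} is a routine use of sampling and filtering \citep{BS,EKM}. Lemma \ref{lem:flats} adapts the truncated matroid construction of \citet{BH}. Lexicographic products, which we use in Section \ref{sec:two}, are standard for Ramsey colorings \citep{Ab} and have been used to amplify gaps in index coding \citep{BKL}.

\section{Preliminaries and Problem Formulation}
\subsection{Items and States}
There is a set $E$ of $n$ items and a set $O$ of $q$ states. A random realization $\Phi:E\to O$ is drawn from a known prior. A \emph{partial realization} $\psi$ assigns states to a subset $\dom(\psi)$ of the items. We regard it as a set of item-state pairs, and we condition only on partial realizations of positive probability. We write $[n]=\{1,\dots,n\}$ and $S+e=S\cup\{e\}$.

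\subsection{Policies and Problem Formulation}
The utility is a function $f:2^{E\times O}\to\mathbb{R}_{\ge0}$ of the observed pairs. A policy $\pi$ selects at most $k$ items, and $\favg(\pi)$ is its expected utility. An \emph{$r$-batch policy} makes its selections in at most $r$ batches. Each batch, including its size, may depend on the states seen in earlier batches and on internal randomness. We write $\pi^*$ for an optimal fully adaptive policy, and call $\favg(\pi)/\favg(\pi^*)$ the \emph{ratio} of $\pi$.

\subsection{Adaptive Submodularity and Adaptive Monotonicity}
Let $\Delta(e\mid\psi)=\E[f(\psi+(e,\Phi(e)))-f(\psi)\mid\psi]$. This is zero for $e\in\dom(\psi)$.

\begin{definition}[\citealp{GK}]
The utility $f$ is \emph{adaptive monotone} if always $\Delta(e\mid\psi)\ge0$. It is \emph{adaptive submodular} if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$.
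\end{definition}

\begin{definition}[\citealp{TY}]\label{def:weak}
The utility $f$ is \emph{weak policywise submodular} for the constraint $k$ if, given any $\psi$ with $|\dom(\psi)|\le k$, no policy that selects at most $k-|\dom(\psi)|$ further items has expected gain above $\favg(\pi^*)$.
\end{definition}

Tang and Yuan state their batch bound assuming the last property for all knapsack constraints. Their proof uses it only for the constraint of the instance, and we claim it only in that form.

We call an instance \emph{valid} if it is adaptive monotone and adaptive submodular. Let $\A(n,q,r)$ be the infimum, over valid instances with $n$ items, $q$ states and any $k$, of the best ratio of an $r$-batch policy. An instance can always be padded with items that have a fixed state and no effect on $f$.

\section{A Small Set of States}\label{sec:few}
We hide a path in a tree of depth $L$ and place $k$ items at every leaf. The items at the end of the path are worth one unit each. By adaptive submodularity, every item that \emph{might} lie at the end of the path must then have marginal utility at least one. Yet all other items together should be worth much less than $k$.

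This is easy if a state tells the depth at which the item leaves the path, since we can then pay one unit for each subtree that is ruled out. However, that takes $L+1$ states. We instead encode a depth by a \emph{set} of states, and show a random member of this set. Observations can now stay ambiguous for arbitrarily long, and the utility must keep the marginals nearly constant throughout.

\subsection{Instance Design}
Let $q\ge2$ and $\sigma=\lfloor q/2\rfloor$. Fix positive integers $k,L,M$ and a real $\beta$ with
\begin{equation}\label{eq:par}
L<\binom q\sigma,\qquad 0<\beta\le\frac1{4L},\qquad M\ge\frac{16\sigma}{\beta^2}.
\end{equation}
Choose distinct $\sigma$-element sets $\Sigma_0,\dots,\Sigma_L\subseteq O$, and put
\[
\gamma=\frac{\beta}{2L\ln M},\qquad \varepsilon=\frac{\gamma}{2\sigma},\qquad
\kappa=\frac{8\sigma}{\beta},\qquad \Lambda_j=\exp(2\beta j).
\]
Note that $1\le\Lambda_j<2$ for $0\le j\le L$. We define instances $I_0,\dots,I_L$ recursively.

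\paragraph{The prior.}
Instance $I_j$ has an item set $E_j$ and a random hidden \emph{world} $z\in Z_j$. A world gives each item $e$ a support $\Sigma(z,e)\in\{\Sigma_0,\dots,\Sigma_j\}$. Given $z$, the states are independent and uniform on their supports.
\begin{itemize}
\item $E_0=[k]$. There is one world, and all supports are $\Sigma_0$.
\item $E_j=[M]\times E_{j-1}$ consists of $M$ \emph{blocks}. With probability $\beta$, the world is $\bot$ and all supports are $\Sigma_j$. Otherwise, the world is $(w,z')$, where $w$ is uniform in $[M]$ and $z'$ is an independent world of $I_{j-1}$. In this case block $w$ has the supports given by $z'$, and all other supports are $\Sigma_j$.
\end{itemize}
A world is \emph{consistent} with $\psi$ if every observed state lies in the support of its item. Let $a_j(\psi)$ be the prior probability of the consistent worlds. Each of them has likelihood $\sigma^{-|\dom(\psi)|}$, so the posterior is the prior restricted to them and normalized.

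\paragraph{The utility.}
We first define the reward $g_j$ of a block that the path does not enter. For $x\in Z_{j-1}$, $e\in E_{j-1}$ and $s\in\Sigma_j$, let
\[
\xi_{x,e}(s)=\frac{\sigma\cdot\mathbf 1[s\notin\Sigma(x,e)]}{|\Sigma_j\setminus\Sigma(x,e)|}.
\]
The denominator is positive, since the two sets are distinct and of equal size. The key property is that, for every $x$ and $e$,
\begin{equation}\label{eq:xi}
0\le\xi_{x,e}(s)\le\sigma,\qquad \E_s[\xi_{x,e}(s)]=1,
\end{equation}
where $s$ is uniform in $\Sigma_j$. For a partial assignment $\psi$ of states in $\Sigma_j$ to $E_{j-1}$, define
\begin{gather*}
W_x(\psi)=\prod_{(e,s)\in\psi}\bigl(1-\varepsilon\xi_{x,e}(s)\bigr),\qquad
W(\psi)=\frac1{|Z_{j-1}|}\sum_{x\in Z_{j-1}}W_x(\psi),\\
g_j(\psi)=\Lambda_{j-1}\exp(\beta/2)\,\frac{1-W(\psi)^\gamma}{\gamma\varepsilon}.
\end{gather*}
Thus $g_j$ rewards evidence against the ways in which the path could continue inside the block.

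Now let $\psi$ be a partial realization of $I_j$, with restriction $\psi^v$ to block $v$. For consistent worlds, set $u_0(z,\psi)=|\dom(\psi)|$ and
\begin{align*}
u_j(\bot,\psi)&=\kappa(1-a_j(\psi))+\sum_{v\in[M]}g_j(\psi^v),\\
u_j((w,z'),\psi)&=\kappa(1-a_j(\psi))+\sum_{v\ne w}g_j(\psi^v)+u_{j-1}(z',\psi^w).
\end{align*}
The utility of $I_j$ is $f_j(\psi)=\E[u_j(z,\psi)\mid\psi]$, and it is zero on sets of pairs that cannot occur. It is nonnegative, depends only on the observations, and has $f_j(\emptyset)=0$. By the tower rule, its marginal $\Delta_j(e\mid\psi)$ is the expected change of $u_j$ given $\psi$.

\subsection{Performance Analysis}
\begin{theorem}\label{thm:main}
Under (\ref{eq:par}), $I_L$ is a valid instance with $q$ states and $kM^L$ items, and all its marginals are at most $\exp(2\beta L)$. Moreover, $\favg(\pi^*)\ge(1-\beta L)k$, while every $r$-batch policy $\pi$ satisfies
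\begin{equation}\label{eq:main}
\favg(\pi)\le\frac{17\sigma ML^3\ln^2M}{\beta^2}+\frac{k(kL+1)^{r-1}}{M^L}.
\end{equation}
\end{theorem}

We prove the theorem through four lemmas. The first concerns the marginal
$d_j(e\mid\psi)=\E_s[g_j(\psi+(e,s))]-g_j(\psi)$, where $e\notin\dom(\psi)$ and $s$ is uniform in $\Sigma_j$.

\begin{lemma}\label{lem:g}
For $1\le j\le L$:
\begin{enumerate}
\item[(a)] $0\le g_j\le4\sigma/\gamma^2$ and $0\le d_j\le\Lambda_{j-1}\exp(\beta)$;
\item[(b)] if some $x\in Z_{j-1}$ is consistent with $\psi$, then $d_j(e\mid\psi)\ge\Lambda_{j-1}$;
\item[(c)] $d_j(e\mid\psi)$ does not increase when a pair is added to $\psi$.
\end{enumerate}
\end{lemma}
\emph{Proof:} Let $\omega_x=W_x(\psi)/\sum_{x'}W_{x'}(\psi)$ and $y(s)=\sum_x\omega_x\xi_{x,e}(s)$. By (\ref{eq:xi}), $y(s)\in[0,\sigma]$ and $\E_s[y(s)]=1$, whatever the weights are. Since $W(\psi+(e,s))=W(\psi)(1-\varepsilon y(s))$,
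\begin{equation}\label{eq:d}
d_j(e\mid\psi)=\Lambda_{j-1}\exp(\beta/2)\,W(\psi)^\gamma\,\E_s[\chi(y(s))],
\qquad\text{where }\chi(y)=\frac{1-(1-\varepsilon y)^\gamma}{\gamma\varepsilon}.
\end{equation}
We have $\chi(0)=0$. On $[0,\sigma]$ we have $\varepsilon y\le\gamma/2$, so $\chi'(y)=(1-\varepsilon y)^{\gamma-1}\in[1,1+\gamma]$. Hence
\[
1\le\E_s[\chi(y(s))]\le1+\gamma\le\exp(\beta/2).
\]
Together with $0<W\le1$, this gives (a). If $x$ is consistent with $\psi$, then $W_x(\psi)=1$. As $|Z_{j-1}|\le2M^{L-1}\le M^L$, we get $W(\psi)^\gamma\ge M^{-L\gamma}=\exp(-\beta/2)$, which gives (b).

For (c), let $\psi'$ extend $\psi$ by one pair, and mark its quantities by primes. Write $W(\psi')=(1-\theta)W(\psi)$ with $0\le\theta<1$. No $W_x$ increases, so $(1-\theta)\omega'_x\le\omega_x$ for all $x$. Therefore $y'(s)-y(s)\le\theta y'(s)$. It follows that
\[
\E_s[\chi(y')]-\E_s[\chi(y)]=\E_s\bigl[(\chi(y')-y')-(\chi(y)-y)\bigr]\le\gamma\theta\,\E_s[y']=\gamma\theta.
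\]
The first equality holds because $y$ and $y'$ both have mean one. The inequality holds because $\chi(y)-y$ is nondecreasing and $\gamma$-Lipschitz. Since $\E_s[\chi(y)]\ge1$, (\ref{eq:d}) yields
\[
d_j(e\mid\psi')\le(1-\theta)^\gamma(1+\gamma\theta)\,d_j(e\mid\psi)\le d_j(e\mid\psi).\qquad\Box
\]

The second lemma concerns the term $\kappa(1-a_j)$, which will absorb changes of the posterior. Fix $e$ and $\psi$ in $I_j$. Let $p_c$ be the prior probability of the consistent worlds in which $e$ has support $\Sigma_c$. Put $a=\sum_cp_c$ and $a(s)=\sum_{c:s\in\Sigma_c}p_c$. The state of $e$ is $s$ with probability $a(s)/(\sigma a)$. Hence the expected decrease of $a_j$ when $e$ is selected is
\[
\Gamma(p_0,\dots,p_j)=a-\frac1{\sigma a}\sum_{s\in O}a(s)^2 .
\]

\begin{lemma}\label{lem:gamma}
Let $m=\sum_{c<j}p_c$. Wherever $a>0$, we have $0\le\Gamma\le2m$, and $\Gamma$ is nondecreasing in every $p_c$. If $m\le p_j$, then $\partial\Gamma/\partial p_c\ge1/(4\sigma)$ for all $c<j$.
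\end{lemma}
\emph{Proof:} From $a(s)\le a$ and $\sum_sa(s)=\sigma a$ we get $\Gamma\ge0$. From $\sum_sa(s)^2\ge\sigma p_j^2$ we get $\Gamma\le(a^2-p_j^2)/a\le2m$. With $t_s=a(s)/a$,
\[
\frac{\partial\Gamma}{\partial p_c}=1-\frac2\sigma\sum_{s\in\Sigma_c}t_s+\frac1\sigma\sum_{s\in O}t_s^2\ \ge\ \frac1\sigma\sum_{s\in\Sigma_c}(1-t_s)^2 .
\]
For $c<j$ there is a state $s\in\Sigma_c\setminus\Sigma_j$. If $m\le p_j$, then $t_s\le m/a\le1/2$ for this state. $\Box$

\begin{lemma}\label{lem:valid}
Each $I_j$ is valid, and $\Delta_j\le\Lambda_j$.
\end{lemma}
\emph{Proof:} We use induction on $j$. In $I_0$ every unselected item has marginal one. Let $j\ge1$, and let $e$ be an unselected item in block $v$. In the notation above, $m$ is the prior probability of the consistent worlds of the form $(v,z')$, so $m\le1/M$. Put $\nu=m/a$. Given such a world, $z'$ follows the posterior of $I_{j-1}$ after $\psi^v$. In all other worlds, the state of $e$ is uniform in $\Sigma_j$. Hence
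\begin{equation}\label{eq:rec}
\Delta_j(e\mid\psi)=\kappa\Gamma+(1-\nu)\,d+\nu\,Y,\qquad d=d_j(e\mid\psi^v),\quad Y=\Delta_{j-1}(e\mid\psi^v),
\end{equation}
where a term of weight zero is omitted. All terms are nonnegative, and $\kappa\Gamma\le2\kappa/M\le\beta$. Thus $0\le\Delta_j\le\beta+\Lambda_{j-1}\exp(\beta)\le\Lambda_j$.

Now extend $\psi$ to $\psi'$ by observing one item other than $e$. None of $\Gamma$, $d$ and $Y$ increases, by Lemma \ref{lem:gamma}, Lemma \ref{lem:g}(c) and induction. If $\nu\in\{0,1\}$, then $\nu'=\nu$ and we are done.

Suppose that $0<\nu<1$. Since $\nu>0$, all states observed outside block $v$ lie in $\Sigma_j$. Since $\nu<1$, so do all states observed inside block $v$. Hence $\bot$ is consistent with $\psi$, and $a\ge p_j\ge\beta\ge m$. Move from $(p_c)$ to $(p'_c)$ by first lowering $p_0,\dots,p_{j-1}$ and then lowering $p_j$. Lemma \ref{lem:gamma} gives
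\begin{equation}\label{eq:slack}
\kappa(\Gamma-\Gamma')\ge\frac{\kappa(m-m')}{4\sigma}=\frac{2(m-m')}{\beta}.
\end{equation}
Moreover, $a'\le a$ implies $\nu-\nu'\le(m-m')/a\le(m-m')/\beta$. Since $\nu>0$, Lemma \ref{lem:g} gives $0\le Y\le\Lambda_{j-1}\le d\le2$. Therefore
\[
\Delta_j(e\mid\psi')-\Delta_j(e\mid\psi)\le-\kappa(\Gamma-\Gamma')+(\nu-\nu')(d-Y)\le0 .
\]
The first inequality uses (\ref{eq:rec}) with $d'\le d$ and $Y'\le Y$. The second uses (\ref{eq:slack}) and $0\le d-Y\le2$. $\Box$

The last lemma limits what $r$ batches can find. We use it again in Section \ref{sec:two}.

\begin{lemma}\label{lem:count}
Suppose that the items are partitioned into leaves $X_z$, $z\in Z$, and that each $z$ determines a realization $\phi_z$. Suppose that every set of at most $k$ items shows at most $Q$ different state patterns as $z$ varies. If a deterministic $r$-batch policy selects $S_z$ under $\phi_z$, then $\sum_z|S_z\cap X_z|\le kQ^{r-1}$.
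\end{lemma}
\emph{Proof:} The outcomes of the first $r-1$ batches determine $S_z$, so it takes at most $Q^{r-1}$ values. Each value contributes at most $k$ to the sum, because the leaves are disjoint. $\Box$

\medskip
\emph{Proof of Theorem \ref{thm:main}:} Lemma \ref{lem:valid} gives validity and the bound on the marginals. The items of $I_L$ form leaves $X_x=\{x\}\times[k]$ for $x\in[M]^L$. Call a world \emph{full} if it contains no $\bot$, and identify it with its path $z\in[M]^L$.

If the full world $x$ is consistent with $\psi$, then every unselected item of $X_x$ has marginal at least one. This follows by induction from (\ref{eq:rec}) and Lemma \ref{lem:g}(b). Consider the policy that selects such an item as long as one exists and the budget allows. It makes $k$ selections whenever the true world is full. Its expected utility is the expected sum of the marginals of its selections, so $\favg(\pi^*)\ge(1-\beta)^Lk\ge(1-\beta L)k$.

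For (\ref{eq:main}), note that $\favg(\pi)$ is the expectation of $u_L$ at the end of the run. Unrolling the recursion, the terms other than $u_0$ add up to at most $L(\kappa+4\sigma M/\gamma^2)$. This is at most the first term of (\ref{eq:main}). The term $u_0$ appears only for a full world $z$, where it counts the selected items of $X_z$.

Fix the randomness of $\pi$. For every item and every $c$, also fix an independent uniform element of $\Sigma_c$, to serve as the state of that item when its support is $\Sigma_c$. Under a full world $z$, the state of a given item in $X_x$ now depends only on the length of the common prefix of $x$ and $z$. So the pattern of at most $k$ items is determined by the longest prefix that $z$ shares with any of their leaves. There are at most $kL+1$ such prefixes. Each full world has probability at most $M^{-L}$, and Lemma \ref{lem:count} gives the second term of (\ref{eq:main}). $\Box$

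\subsection{Bounding the Batch Query Complexity}
We first apply Theorem \ref{thm:main} with a fixed number of states.

\begin{corollary}\label{cor:fixed}
Fix $q\ge2$ and let $r=\binom q{\lfloor q/2\rfloor}-1$. Then $\A(n,q,r)=O(n^{-1/(r^2+r+1)}\log^2n)$.
\end{corollary}
\emph{Proof:} Let $y=\lfloor n^{1/(r^2+r+1)}\rfloor$. Take $L=r$, $\beta=1/(4r)$, $M=y^r$ and $k=y^{r+1}$. Then $kM^L\le n$, and (\ref{eq:par}) holds for large $n$. The two terms of (\ref{eq:main}) are $O(k\log^2y/y)$ and $O(k/y)$, while $\favg(\pi^*)\ge3k/4$. $\Box$

In the rest of this section, $n$ is sufficiently large and $\ell=\log_2n$. Let $q_n$ be the least $q$ with $\binom q{\lfloor q/2\rfloor}>\ell$, so that $q_n=(1+o(1))\log_2\log_2n$.

\begin{theorem}\label{thm:tradeoff}
There is an absolute constant $c_0>0$ such that for all $q\ge q_n$ and all $r\ge1$,
\[
c_0\,\ell^{-2}\,n^{-1/(r+1)}\ \le\ \A(n,q,r)\ \le\ \ell^{19}\,n^{-1/(r+1)} .
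\]
\end{theorem}
\emph{Proof:} Let $t=n^{1/(r+1)}$. For the right inequality we may assume $t\ge\ell^{19}$. Use $q_n$ states and take
\begin{equation}\label{eq:choice}
\beta=\ell^{-2},\qquad M=\lceil\ell^5\rceil,\qquad k=\lfloor t/M\rfloor,\qquad L=\max\{i:kM^i\le n\}.
\end{equation}
Then $1\le L\le L\ln M\le\ell$, and (\ref{eq:par}) holds. The first term of (\ref{eq:main}) is at most $17\sigma M\ell^7\le\ell^{13}-1$. The second is at most one, because
\[
M^L>\frac{n}{kM}\ge(kM)^r\ge k(kL+1)^{r-1}.
\]
So every $r$-batch policy obtains at most $\ell^{13}$, while $\favg(\pi^*)\ge(1-1/\ell)k\ge t/\ell^6$.

For the left inequality, consider any valid instance. We may assume $k\le n$. We may also assume $r\le\ell$, since $t\le2$ already for $r=\lfloor\ell\rfloor$. We measure utilities as gains over $f(\emptyset)$, which can only lower the ratio. Let $\delta=\max_e\Delta(e\mid\emptyset)$, which we may take to be positive. Then $\delta\le\favg(\pi^*)\le k\delta$. Put $J=\lceil\log_2(2k)\rceil+1$. If $k<trJ$, the best single item has ratio at least $1/(trJ)$, which suffices.

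Otherwise let $b=\lfloor k/(rJ)\rfloor$, and consider the $J$ thresholds $\tau=\delta2^{-i}$, $0\le i<J$. Let $P^\tau_j$ be the set of items with marginal at least $\tau$ after $j$ batches. In batch $j$, our policy $\pi$ selects $b$ independent uniform samples from each nonempty $P^\tau_{j-1}$.

For the analysis, reveal the samples and their states one at a time. Marginals never increase, so at any moment of batch $j$ all items of $P^\tau_j$ have marginal at least $\tau$. Reading $0/0$ as $0$, we obtain
\[
\favg(\pi)\ge\sum_\tau\tau b\,\E\sum_{j=1}^r\frac{|P^\tau_j|}{|P^\tau_{j-1}|}
\ge\sum_\tau\tau br\,\E\Bigl(\frac{|P^\tau_r|}{n}\Bigr)^{1/r}
\ge\frac1{2Jt}\sum_\tau\tau\,\E\min\{k,|P^\tau_r|\}.
\]
The second inequality is the AM--GM inequality. The third uses $br\ge k/(2J)$ and
$(p/n)^{1/r}\ge(p/k)(k/n)^{1/r}\ge p/(kt)$ for $0\le p\le k$, which holds because $k\ge t$.

Let $U$ be the sum of the $k$ largest marginals at the end of the run. Running $\pi^*$ after $\pi$ gives expected utility at least $\favg(\pi^*)$ by adaptive monotonicity. It gives at most $\favg(\pi)+\E[U]$ by adaptive submodularity. Rounding the marginals down to thresholds gives $U\le\delta/2+2\sum_\tau\tau\min\{k,|P^\tau_r|\}$. Hence $\favg(\pi^*)/2\le(1+4Jt)\favg(\pi)$. $\Box$

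\begin{corollary}\label{cor:const}
There is a valid and weak policywise submodular instance with $n$ items, $q_n$ states and $k=\ell^{O(1)}$, on which every policy with fewer than $\lfloor\ell/(20\log_2\ell)\rfloor$ batches has ratio at most $6/\ell$.
\end{corollary}
\emph{Proof:} Use (\ref{eq:choice}) with $r+1=\lfloor\ell/(20\log_2\ell)\rfloor$, so that $\ell^{14}\le k\le\ell^{16}$. Pad to $n$ items, and add $5k/\ell$ to $f(\psi)$ for every $\psi\ne\emptyset$. This raises only the marginals at $\emptyset$, so the instance stays valid. Now $\favg(\pi^*)\ge(1+4/\ell)k$. After any nonempty $\psi$, the expected gain of $k$ further items is at most $k\exp(2/\ell)\le(1+4/\ell)k$. For $\psi=\emptyset$, Definition \ref{def:weak} holds trivially. Finally, an $r$-batch policy obtains at most $\ell^{13}+5k/\ell\le6k/\ell$. $\Box$

\section{Two States}\label{sec:two}
For $q=2$, the preceding construction has only one level. We now give a different one. Here the hidden path determines all states, and the utility in each world is a matroid rank function. The matroids of different worlds must fit together, so that the observations determine every marginal.

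\subsection{Instance Design}
Recall that $F$ is a \emph{flat} of a matroid with rank function $\rho$ if $\rho(S+e)=\rho(S)+1$ for all $S\subseteq F$ and $e\notin F$. A \emph{coloop} is an element that raises the rank of every set not containing it. Call an indexed family of sets \emph{$g$-sparse} if any $g$ of its members have fewer than $g$ common elements.

\begin{lemma}\label{lem:flats}
For every $g$-sparse family $(F_w)$ of subsets of a finite set, there is a matroid of rank at most $3g$ in which $\emptyset$ and all $F_w$ are flats.
\end{lemma}
\emph{Proof:} For a set $I$ of indices, let $F_I=\bigcap_{w\in I}F_w$, with $F_\emptyset$ the ground set. Define
\[
h(S,I)=3g-|I|+|S\setminus F_I|,\qquad \rho(S)=\min\Bigl\{|S|,\ \min_{|I|\le g}h(S,I)\Bigr\}.
\]
If $g<|I|\le2g$, then $|F_I|<g$, and so $h(S,I)\ge|S|$. Therefore
\begin{equation}\label{eq:2g}
\rho(S)\le h(S,I)\qquad\text{whenever }|I|\le2g.
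\end{equation}
Clearly $\rho(\emptyset)=0$, singletons have rank one, $\rho\le3g$, and adding an element raises $\rho$ by zero or one.

We next check $\rho(S\cup T)+\rho(S\cap T)\le\rho(S)+\rho(T)$. If $\rho(T)=|T|$, this follows from $\rho(S\cup T)\le\rho(S)+|T\setminus S|$ and $\rho(S\cap T)\le|S\cap T|$. The case $\rho(S)=|S|$ is symmetric. Otherwise $\rho(S)=h(S,I)$ and $\rho(T)=h(T,I')$ with $|I|,|I'|\le g$. Since $F_{I\cap I'}\supseteq F_I\cup F_{I'}$ and $F_{I\cup I'}=F_I\cap F_{I'}$, counting each element gives
\[
h(S\cup T,I\cap I')+h(S\cap T,I\cup I')\le h(S,I)+h(T,I').
\]
Now (\ref{eq:2g}) gives the claim, so $\rho$ is a matroid rank function.

Finally, let $S\subseteq F_w$, $e\notin F_w$ and $|I|\le g$. Whether or not $w\in I$, we have $h(S+e,I)\ge h(S,I+w)+1$. By (\ref{eq:2g}), this is at least $\rho(S)+1$. Also $|S+e|\ge\rho(S)+1$. So $F_w$ is a flat. $\Box$

\begin{definition}
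A family of sets $B$, each carrying a matroid with rank function $\rho_B$, is \emph{coherent} if, for any two members $B,B'$ and every $S\subseteq B\cap B'$,
\[
\rho_B(S)=\rho_{B'}(S),\qquad\text{and}\qquad\rho_B(S+e)=\rho_B(S)+1\ \text{ for all }e\in B\setminus B'.
\]
\end{definition}

We build coherent families from colorings. Let $c(w,v)\in\{0,1,\dots,m\}$ color the ordered pairs of distinct elements of $[M]$. Call $c$ \emph{$g$-sparse} if the following subsets of $[M]\times[m]$ form a $g$-sparse family:
\[
F_w=\{(v,c(w,v)):v\ne w,\ c(w,v)\ne0\}\quad(w\in[M]),\qquad G_i=[M]\times\{i\}\quad(i\in[m]).
\]
For distinct $z,x\in[M]^R$, let $c(z,x)=c(z_l,x_l)$, where $l$ is the first coordinate in which they differ. Let $K_1,\dots,K_m$ be disjoint sets of size $D\ge1$, let $K_0=\emptyset$, and let $K_*$ be any finite set. Define
\[
B_z=(\{z\}\times K_*)\cup\bigcup_{x\ne z}\bigl(\{x\}\times K_{c(z,x)}\bigr)\quad(z\in[M]^R),\qquad C_i=[M]^R\times K_i\quad(0\le i\le m).
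\]

\begin{lemma}\label{lem:product}
If $c$ is $g$-sparse, the sets $B_z$ and $C_i$ carry matroids that form a coherent family, with the following properties. Each $C_i$ has rank at most $D(6g)^R$. In $B_z$, the elements of $\{z\}\times K_*$ are coloops, and the remaining elements have total rank at most $2D(6g)^R$.
\end{lemma}
\emph{Proof:} We use induction on $R$. For $R=0$, take $\rho_B(S)=|S|$. For $R\ge1$, split each member $B$ by the first coordinate into blocks $B^v$. These are members of the family for $R-1$. If $B=B_{(w,z')}$, then $B^w=B_{z'}$, which we call the \emph{special} block, and $B^v=C_{c(w,v)}$ for $v\ne w$. If $B=C_i$, all its blocks are $C_i$.

Let $N_B=F_w$ in the first case and $N_B=G_i$ in the second, with $G_0=\emptyset$. Thus $N_B$ has one pair $(v,i)$ for each block of the form $B^v=C_i$ with $i\ne0$. Let $\rho$ be the rank function from Lemma \ref{lem:flats}, and let $H=2D(6g)^{R-1}$. For $U\subseteq N_B$, write $\bar U$ for its set of first coordinates. Define
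\begin{equation}\label{eq:conv}
\rho_B(S)=\min_{U\subseteq N_B}\Bigl\{H\rho(U)+\sum_{v\notin\bar U}\rho_{B^v}(S^v)\Bigr\}.
\end{equation}
This function vanishes at $\emptyset$ and has increments zero or one. For submodularity, take minimizers $U$ for $S$ and $U'$ for $T$. Use $U\cup U'$ for $S\cup T$ and $U\cap U'$ for $S\cap T$. The first terms, and the blocks outside $\bar U\cup\bar U'$, are handled by submodularity. A block in exactly one of $\bar U,\bar U'$ is handled by monotonicity. So $\rho_B$ is a matroid rank function.

The special block never lies in $\bar U$, so its coloops remain coloops. The rank bounds follow by taking $U=N_B$, since $3gH=D(6g)^R$.

For coherence, let $S\subseteq B\cap B'$, and let $T$ be either $S$ or $S+e$ with $e\in B\setminus B'$. We claim that (\ref{eq:conv}) for $T$ has a minimizer contained in $N_B\cap N_{B'}$. If $U\not\subseteq N_{B'}$, replace $U$ by $U\cap N_{B'}$. The first term drops by at least $H$, because $N_{B'}$ is a flat. A block $v$ that leaves $\bar U$ has $B^v=C_i$ for some $i$. The block $B'^v$ is then either a different $C_{i'}$, in which case $S^v=\emptyset$, or the special block of $B'$. So the sum grows by at most $D(6g)^{R-1}+1\le H$. This proves the claim.

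For $U\subseteq N_B\cap N_{B'}$, the expression in (\ref{eq:conv}) for $S$ is the same for $B$ and $B'$, by induction. The sets $B$ and $B'$ coincide on the blocks of $\bar U$, so the block of $e$ is outside $\bar U$. By induction again, adding $e$ raises the expression by exactly one. $\Box$

\paragraph{The instance.}
For a large integer $R$, set
\[
\mu=\lceil4R^2\log_2R\rceil,\quad M=2^\mu,\quad m=R(24\mu)^R,\quad D=R(24m\mu)^R,\quad k=mD.
\]
For large $R$ we have $24\mu\le R^3$. Hence $k\le R^{3R^2+7R+2}$ and $kR+1\le M$.

Choose the colors $c(w,v)$ independently and uniformly from $[m]$. For $i\in[m]$, let $c^i(w,v)=\mathbf 1[c(w,v)\ne i]$, a coloring with one nonzero color. We claim that with positive probability $c$ is $4\mu$-sparse and every $c^i$ is $4m\mu$-sparse. A violation of $g$-sparsity yields $g-1$ rows $w$ and $g$ columns $v$ distinct from them. There are at most $M^{2g-1}$ such choices.
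\begin{itemize}
\item For $c$, each column must be constant on these rows. This has probability $m^{-(g-2)g}\le M^{-2g}$ when $g=4\mu$.
\item For $c^i$, no entry may have color $i$ under $c$. This has probability $(1-1/m)^{(g-1)g}\le M^{-2g}$ when $g=4m\mu$.
\end{itemize}
The total failure probability is at most $(m+1)/M<1$. Fix a coloring for which nothing fails.

The items are the triples $(x,i,d)\in[M]^R\times[m]\times[D]$. The leaf $X_x$ consists of the $k$ items with first entry $x$. The world $z$ is uniform in $[M]^R$. Item $(x,i,d)$ has state $1$ if $x=z$ or $c(z,x)=i$, and state $0$ otherwise.

Apply Lemma \ref{lem:product} to $c$, with $K_i=\{i\}\times[D]$ and $K_*=[m]\times[D]$. Then $B_z$ is the set of items in state $1$. Call its rank function $\rho_z$. Apply the lemma also to each $c^i$, with $K_1$ a single point and $K_*=\emptyset$. This gives a rank function $\rho^i_z$ on $B^i_z=\{x\ne z:c(z,x)\ne i\}$. Note that $(x,i,d)$ has state $0$ exactly when $x\in B^i_z$. The utility of a set $S$ in world $z$ is
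\[
u(z,S)=\rho_z(S\cap B_z)+\sum_{i=1}^m\rho_z^i\bigl(\{x:(x,i,d)\in S\setminus B_z\text{ for some }d\}\bigr).
\]

\subsection{Performance Analysis}
\begin{theorem}\label{thm:binary}
The above instance has two states, and it is valid and weak policywise submodular. Every policy with at most $R/2$ batches has ratio at most $5/R$ on it. Consequently, a constant ratio on two-state instances with $n$ items requires $\Omega((\log n/\log\log n)^{1/3})$ batches.
\end{theorem}
\emph{Proof:} Suppose that two worlds $z,z'$ give the same states on $S$. By coherence, $u(z,S)=u(z',S)$. So $u$ defines a utility $f$ that depends only on the observations.

We next show that an item $e=(x,i,d)\notin S$ has the same marginal in both worlds. If it has the same state in both, apply the last equality to $S+e$. Otherwise, say that its state is $1$ under $z$ and $0$ under $z'$. Then $e\in B_z\setminus B_{z'}$ and $x\in B^i_{z'}\setminus B^i_z$. By coherence, both marginals equal one.

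Hence $\Delta(e\mid\psi)$ equals the marginal of $e$ on $\dom(\psi)$ in any world consistent with $\psi$. Each $u(z,\cdot)$ is monotone and submodular. For $\psi\subseteq\psi'$, evaluating both marginals in a world consistent with $\psi'$ shows that the instance is valid.

All marginals are at most one. If $z$ is consistent with $\psi$, the unselected items of $X_z$ have marginal exactly one, since they are coloops. A fully adaptive policy can always select such an item. Thus $\favg(\pi^*)=k$, and Definition \ref{def:weak} holds.

By Lemma \ref{lem:product},
\[
u(z,S)\le|S\cap X_z|+2D(24\mu)^R+2m(24m\mu)^R=|S\cap X_z|+4k/R .
\]
The states of at most $k$ items are determined by the longest prefix that $z$ shares with any of their leaves, together with the next coordinate of $z$, if any. So Lemma \ref{lem:count} applies with $Q=(kR+1)M\le M^2$. Averaging over $z$ and over the randomness of the policy, we get for $r\le R/2$
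\[
\favg(\pi)\le\frac{4k}R+\frac{kM^{2(r-1)}}{M^R}\le\frac{5k}R .
\]
The instance has $kM^R=2^{O(R^3\log R)}$ items. Taking the largest $R$ for which this is at most $n$, and padding, gives the last statement. $\Box$

\section{Conclusion}
We have studied how the number of states affects the batch query complexity of adaptive submodular maximization. About $\log_2\log_2n$ states already produce the worst possible tradeoff between batches and utility, up to polylogarithmic factors in the ratio. Even two states rule out a constant ratio with any fixed number of batches. We have not determined the exact complexity for two states. We also do not know whether the factor $\log\log n$ in Corollary \ref{cor:const} can be removed, or whether that corollary holds for utilities that are submodular under every realization.

\end{document}
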